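# Weak Limits of Discounted and Finite-Horizon Values in Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

Consider a zero-sum stochastic game with bounded payoffs and a well-defined Shapley operator, whose discounted or finite-horizon value functions have a weak limit point. We determine all possible combinations, at a given state, of the lower and upper limits of the two families and of the lower and upper long-run average values. Every combination occurs in a deterministic compact-continuous game with perfect information. In particular, the theorem of Lehrer and Monderer, which identifies weak limits in dynamic programming, fails for two players. If both families converge weakly, their limits coincide for one player. For two players they differ by at most $1/e$ times their oscillation, and this constant is sharp. A related sharp bound is obtained for nonexpansive mappings of Banach spaces. *Journal of Economic Literature* Classification Numbers: C61, C73.

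## 1. INTRODUCTION

The comparison of discounted and finite-horizon values is well understood when they converge uniformly in the state. Lehrer and Sorin (1992) proved for dynamic programming (DP) that if one family converges uniformly, then so does the other, to the same limit. Ziliotto (2016) extended this to zero-sum stochastic games and to a class of nonexpansive mappings, and Khlopin (2018) treated general dynamic games. Under pointwise convergence the two limits may differ, even for one player (Lehrer and Sorin, 1992; Oliu-Barton and Vigeral, 2013; Shvartsman, 2020). Ziliotto (2016) also gave a game with finitely many hidden states in which the limits at one initial state differ. In none of these examples do the value functions converge weakly.

Weak convergence, which lies between the other two notions, was studied by Lehrer and Monderer (1994b). They proved that in a DP problem every weak limit point of the discounted value functions is the Markov upper long-run average value. The lower value can be smaller, even under uniform convergence (Lehrer and Monderer, 1994a; Monderer and Sorin, 1993). In compact-continuous models, weak convergence means pointwise convergence to a continuous function. Borkar, Gaitsgory, and Shvartsman (2019) identified such limits of either family, for compact deterministic DP problems, with the value of one linear program.

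In this paper, we find exactly what a weak limit point implies about the limiting values at a state when there are two players. Let it have infimum $0$ and supremum $1$. If the finite-horizon and discounted values at a state tend to $w$ and $v$, respectively, then

$$(1-w)\log(1-w)\ \le\ v-w\ \le\ -w\log w. \tag{1.1}$$

Neither bound can be improved, even if both families converge weakly. The long-run average values lie in $[0,1]$ and are otherwise unrelated to $v$ and $w$. Our main theorem gives the exact region for each bound on the payoffs, and it also covers families that do not converge.

Thus, the weak analogue of Ziliotto's theorem is false, whereas we prove the weak analogue of the Lehrer–Sorin theorem. The examples rest on a general construction that turns convergence at one state into weak convergence on the whole state space. One player receives an option to stall. This option makes the limit function continuous, although the opponent can make it nearly worthless at the initial state.

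Section 2 collects facts about nonexpansive mappings. Section 3 presents the model and the results, of which the central one is Theorem A. Its necessity part is proved in Section 4. In Section 5, we reduce the sufficiency part to a lemma about a single state, which is proved in Section 6. Section 7 treats one player. In Section 8, we show that the two weak limits can differ, after renorming, in every Banach space where weak and norm convergence of sequences are distinct.

## 2. PRELIMINARIES

Let $X$ be a real Banach space and let $\Psi:X\to X$ be nonexpansive. For $n\ge0$ put $x_n=\Psi^n(0)$. For $0\le\lambda<1$ let $y_\lambda$ be the unique solution of $y=\Psi(\lambda y)$. Set

$$W_n=x_n/n,\qquad V_\lambda=(1-\lambda)y_\lambda,\qquad \rho=\inf_{z\in X}\|\Psi z-z\|.$$

A *weak limit point* is the weak limit of a sequence $W_{n_k}$ with $n_k\to\infty$, or of a sequence $V_{\lambda_k}$ with $\lambda_k\to1$. The following lemma is essentially due to Kohlberg and Neyman (1981). We include a proof, close to that of Gaubert and Vigeral (2012).

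**LEMMA 2.1.** *We have $\|W_n\|\to\rho$ and $\|V_\lambda\|\to\rho$, and every weak limit point has norm $\rho$.*

*Proof.* Since $V_\mu=\Psi(\mu y_\mu)-\mu y_\mu$, we have $\|V_\mu\|\ge\rho$. For every $z$,

$$\|y_\mu-\Psi z\|\le\mu\|y_\mu-z\|+(1-\mu)\|z\|\le\|y_\mu-z\|-\|V_\mu\|+2(1-\mu)\|z\|. \tag{2.1}$$

Hence $\limsup\|V_\mu\|\le\|\Psi z-z\|$. Also, $\|x_n\|\le n\|\Psi z-z\|+2\|z\|$. So $\rho$ bounds both upper limits and the norm of every weak limit point.

The function $h(z)=\limsup_{\mu\to1}(\|y_\mu-z\|-\|y_\mu\|)$ is convex and 1-Lipschitz, and $h(0)=0$. By (2.1), $h(\Psi z)\le h(z)-\rho$. Therefore $h(x_n)\le-n\rho$ and $h(y_\lambda)\le\lambda h(y_\lambda)-\rho$. By convexity, all $W_n$ and $V_\lambda$ belong to $\{h\le-\rho\}$. This set is closed and convex, hence weakly closed, and its elements have norm at least $\rho$. ∎

For a measurable space $S$, let $B(S)$ be the space of bounded measurable functions with the supremum norm. Write $\operatorname{osc}U=\sup U-\inf U$. If $S$ is compact metric, a bounded sequence in $C(S)$ converges weakly in $B(S)$ iff it converges pointwise to a continuous function. For this fact, and for the theorems of Mazur and Eberlein–Šmulian, see Dunford and Schwartz (1988).

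Given $l\le u$, let $\omega^{l,u}$ be the sequence that equals $l$ on the intervals $[k!,(k+1)!)$ with $k$ even, and $u$ elsewhere. Its arithmetic means and its discounted means both have lower limit $l$ and upper limit $u$. To see this, take $n$, or $1/(1-\lambda)$, near $k!\sqrt k$.

## 3. THE MODEL AND THE MAIN RESULTS

A *game* consists of

- a measurable space $S$ of states;
- measurable spaces $I$ and $J$ of actions, for Players 1 and 2;
- a transition kernel $q$ from $S\times I\times J$ to $S$; and
- a bounded measurable payoff $f$ on $S\times I\times J$, paid by Player 2 to Player 1.

The players observe states and past actions, and use behavior strategies $\sigma$ and $\tau$. All games are assumed to have the following property.

*Property 3.1.* There is a closed subspace $X\subseteq B(S)$, containing the constants, such that for every $z\in X$ and $s\in S$ the one-shot game with payoff

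$$f(s,i,j)+\int z\,dq(s,i,j)$$

has a value $\Psi z(s)$. Moreover, $\Psi z\in X$, and for every $\varepsilon>0$ both players have $\varepsilon$-optimal mixed actions that depend measurably on $s$.

The property holds with $X=B(S)$ if $I$ and $J$ are finite. It holds with $X=C(S)$ if the game is *compact-continuous*, that is, if $S,I,J$ are compact metric, $f$ is continuous, and $q$ is weakly continuous. The Shapley operator $\Psi$ is monotone and commutes with the addition of constants, so it is nonexpansive. Since $X$ is a closed subspace, weak limits may be taken in $X$ or in $B(S)$.

Let $G_n=G_n(s,\sigma,\tau)$ be the expected total payoff in the first $n$ stages. Then $W_n(s)$ is the value of the game with payoff $G_n/n$, and $V_\lambda(s)$ is the value of the discounted game, whose payoff can be written as

$$(1-\lambda)^2\sum_{n\ge1}\lambda^{n-1}G_n. \tag{3.1}$$

The *lower* and *upper long-run average values* are

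$$\underline V(s)=\sup_\sigma\inf_\tau\liminf_n\frac{G_n}{n},\qquad \bar V(s)=\inf_\tau\sup_\sigma\limsup_n\frac{G_n}{n}. \tag{3.2}$$

The *profile* of $s$ is the vector

$$\Big(\liminf_n W_n(s),\ \limsup_n W_n(s),\ \liminf_{\lambda\to1}V_\lambda(s),\ \limsup_{\lambda\to1}V_\lambda(s),\ \underline V(s),\ \bar V(s)\Big).$$

The *dual* of a game is obtained by exchanging the players and replacing $f$ by $1-f$. Its values are $1-W_n$ and $1-V_\lambda$.

A game has *perfect information* if each stage is a play of one fixed finite tree with perfect information, and $f$ and $q$ depend only on the state and the terminal node reached. We call this node the *outcome*. The action sets of such a game are finite. Games that use different trees can be joined by playing the trees in succession and ignoring the irrelevant moves.

Let $M\ge1$. A game is *$M$-normalized* if $1-M\le f\le M$ and some weak limit point $U$ has $\inf U=0$ and $\sup U=1$. After an affine change of payoffs, every game with a nonconstant weak limit point is $M$-normalized for some $M$. Constant limit points are covered by Proposition 4.1.

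For $w\in[0,1]$ and $t>0$ define

$$F(w,t)=M(1-e^{-tw/M})+e^{-t},\qquad \beta_M(w)=\inf_{t>0}F(w,t).$$

Then $w\le\beta_M(w)\le1$ and $\beta_M(0)=0$. Differentiation gives

$$\beta_M(w)=M-(M-w)\,w^{w/(M-w)}\qquad\text{for }0<w<1.$$

Thus $\beta_M(w)\le w-w\log w$, with equality in the limit as $M\to\infty$.

**THEOREM A.** *Let $M\ge1$. A vector $(w^-,w^+,v^-,v^+,l,u)$ is the profile of a state in some $M$-normalized game iff it belongs to $[0,1]^6$ and satisfies*

$$w^-\le w^+,\qquad v^-\le v^+,\qquad l\le u, \tag{3.3}$$

$$1-\beta_M(1-w)\le v\le\beta_M(w)\qquad\text{for }(w,v)=(w^-,v^-)\text{ and }(w^+,v^+). \tag{3.4}$$

*The game can be chosen so that, in addition:*

*(i) it is deterministic and compact-continuous, and has perfect information;*

*(ii) the sets $\{W_n\}$ and $\{V_\lambda\}$ are relatively weakly compact, $W_n$ converges weakly if $w^-=w^+$, and $V_\lambda$ converges weakly if $v^-=v^+$;*

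*(iii) at the given state, $\sup$ and $\inf$ can be interchanged in both formulas of (3.2).*

**COROLLARY B.** *Each of the following occurs in some game that satisfies (i) and has payoffs in $[0,1]$.*

*(a) Both families converge weakly, and both limits equal $1$ at a state where $\underline V=\bar V=0$.*

*(b) $W_n$ converges weakly, but $V_\lambda$ does not converge pointwise.*

*(c) $V_\lambda$ converges weakly, but $W_n$ does not converge pointwise.*

**COROLLARY C.** *If $W_n\to W$ and $V_\lambda\to V$ weakly in a game, then*

$$\|V-W\|\le e^{-1}\operatorname{osc}V.$$

*The constant is best possible, even for games that satisfy (i).*

**COROLLARY D.** *If $W_n\to W$ weakly in a game, then at every state*

$$\limsup_{\lambda\to1}V_\lambda(s)-\liminf_{\lambda\to1}V_\lambda(s)\le(\log2)\operatorname{osc}W.$$

*The constant is best possible, even for games that satisfy (i).*

To derive Corollary B, note that $\beta_1(\frac12)=\frac34$. Apply Theorem A with $M=1$ to the vectors

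$$(1,1,1,1,0,0),\qquad(\tfrac12,\tfrac12,\tfrac14,\tfrac34,0,0),\qquad(\tfrac12,\tfrac34,\tfrac34,\tfrac34,0,0).$$

In Corollaries C and D, a constant limit is handled by Proposition 4.1. Otherwise we normalize, and (3.4) gives (1.1). The maximum of $-w\log w$ is $1/e$, and that of $-w\log w-(1-w)\log(1-w)$ is $\log2$. Sharpness follows from Theorem A with $w^\pm=1/e$ and $w^\pm=1/2$, respectively, and $M\to\infty$.

The next theorem shows that the second player is essential.

**THEOREM E.** *Suppose that Player 2 has only one action. If one of the families $W_n$ and $V_\lambda$ converges weakly, then the other converges weakly to the same limit.*

Our last result concerns the setting of Section 2. Recall that $X$ has the *Schur property* if every weakly convergent sequence in $X$ converges in norm.

**THEOREM F.** *Let $X$ be a real Banach space.*

*(a) If $\Psi:X\to X$ is nonexpansive, and $W_n\to W$ and $V_\lambda\to V$ weakly, then $\|V-W\|\le(2/e)\|W\|$.*

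*(b) Suppose that $X$ lacks the Schur property, and let $c<2/e$. There are an equivalent norm $|\cdot|$ and a mapping $\Psi:X\to X$, nonexpansive in this norm, for which both weak limits exist, $|W|=1$, and $|V-W|>c$.*

## 4. THE NECESSARY CONDITIONS

**LEMMA 4.1.** *Let $U$ be a weak limit point and let $\varepsilon>0$. There are stationary strategies $\sigma^*,\tau^*$ and a constant $K$ with the following property. The expected total payoff in any $n$ consecutive stages is at least $n(\inf U-\varepsilon)-K$ if Player 1 follows $\sigma^*$ in them, and at most $n(\sup U+\varepsilon)+K$ if Player 2 follows $\tau^*$ in them.*

*Proof.* Let $c=(\inf U+\sup U)/2$. Subtracting $c$ from $f$ subtracts it from $\Psi$, $W_n$, $V_\lambda$, and $U$. By Lemma 2.1 there is $z\in X$ with $\|\Psi z-z-c\|\le\|U-c\|+\varepsilon/2$. That is,

$$\inf U-\varepsilon/2\le\Psi z-z\le\sup U+\varepsilon/2.$$

Let $\sigma^*$ and $\tau^*$ be $\varepsilon/2$-optimal in the one-shot games that define $\Psi z$. When the one-stage inequalities are summed, the terms involving $z$ telescope. This gives the assertion with $K=2\|z\|$. ∎

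The lemma and (3.1) immediately yield the following.

**PROPOSITION 4.1.** *If $U$ is a weak limit point, then all entries of every profile lie in $[\inf U,\sup U]$. Hence all weak limit points have the same infimum and the same supremum. If $U$ is constant, then $W_n$ and $V_\lambda$ converge uniformly to $U$, and $\underline V=\bar V=U$.*

**LEMMA 4.2.** *In an $M$-normalized game, suppose that $n_k\to\infty$, $n_k(1-\lambda_k)\to t>0$, and $W_{n_k}(s)\to w$. Then $\limsup_kV_{\lambda_k}(s)\le F(w,t)$.*

*Proof.* Fix $\varepsilon>0$, take $\sigma^*,\tau^*,K$ from Lemma 4.1, and write $n=n_k$. Let $\tau$ guarantee $G_n\le nW_n(s)+1$, and let it follow $\tau^*$ after stage $n$. Fix $\sigma$ and write $G_j=G_j(s,\sigma,\tau)$.

For $j\le n$, Player 1 could follow $\sigma$ for $j$ stages and then switch to $\sigma^*$. Therefore

$$G_j-\varepsilon n-K\le nW_n(s)+1.$$

For $j\ge n$ we have $G_j\le G_n+(j-n)(1+\varepsilon)+K$. Finally, $G_j\le Mj$ for all $j$. Put $g(r)=\min\{Mr,\ w+(r-1)^+\}$. We obtain

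$$G_j/n\le g(j/n)+\varepsilon(1+j/n)+o(1),$$

where the last term is uniform in $j$ and $\sigma$. Substitution in (3.1) gives Riemann sums, and hence

$$\limsup_kV_{\lambda_k}(s)\le t^2\int_0^\infty e^{-tr}g(r)\,dr+\varepsilon(t+1).$$

By Proposition 4.1, $0\le w\le1$. So $g$ has slope $M$ on $[0,w/M]$, slope $0$ on $[w/M,1]$, and slope $1$ afterwards. Integration by parts shows that the first term equals $F(w,t)$. Let $\varepsilon\to0$. ∎

*Proof of necessity in Theorem A.* The profile belongs to $[0,1]^6$ by Proposition 4.1, and (3.3) is clear. Fix $t>0$. Choose $n_k$ with $W_{n_k}(s)\to w^-$ and put $\lambda_k=1-t/n_k$. Lemma 4.2 gives $v^-\le F(w^-,t)$.

Next, choose $\lambda_k\to1$ with $V_{\lambda_k}(s)\to v^+$ and put $n_k=\lceil t/(1-\lambda_k)\rceil$. Along a subsequence, $W_{n_k}(s)\to w\le w^+$. Thus $v^+\le F(w,t)\le F(w^+,t)$.

Taking the infimum over $t$ proves the upper bounds in (3.4). The lower bounds are the upper bounds for the dual game, which is also $M$-normalized. ∎

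Lehrer and Monderer (1994b) give two applications to compact-continuous problems. The hypothesis of their Proposition 7.1 produces a constant weak limit point, so by Proposition 4.1 that result extends to games. Their Proposition 7.2 implies that $V=\bar V$ if $V$ is continuous and $V_\lambda(s)=V(s)+O(1-\lambda)$ for each $s$. The following example shows that this does not extend. It also illustrates the device used in the next section.

*Example 4.1.* Let $0^*$ and $1^*$ be absorbing states with payoffs $0$ and $1$. At an isolated state $s_0$ the payoff is $1/2$, and Player 1 chooses the next state $p\in[0,1]$. At $p$, Player 2 either pays $0$ and moves to $1^*$ with probability $p$, or pays $1$ and moves to $0^*$ with probability $p$. With the remaining probability the state is unchanged. Then

$$V_\lambda(p)=\frac{\min\{\lambda p,\,1-\lambda\}}{1-\lambda+\lambda p},\qquad\text{and}\qquad V_\lambda(s_0)=\frac12\quad\text{for }\lambda\ge\frac12.$$

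The limit vanishes on $[0,1]$, so it is continuous, and the error at each state is $O(1-\lambda)$. However, $\bar V(s_0)=0$, because Player 2 can use the first action when $p=0$ and the second when $p>0$.

## 5. THE REDUCTION TO A SINGLE STATE

A game is *simple* if it is deterministic, has perfect information, and satisfies $0\le W_1\le1$ at all states. No topology or convergence is assumed. The dual of a simple game is simple.

**LEMMA A1.** *Suppose that $w^-\le w^+$ and $v^-\le v^+$ belong to $[0,1]$ and satisfy (3.4). There is a simple game with payoffs in $[1-M,M]$ and a state $s_0$ whose profile begins with $(w^-,w^+,v^-,v^+)$.*

**PROPOSITION 5.1.** *Lemma A1 implies the sufficiency part of Theorem A, including (i)–(iii).*

*Proof of Proposition 5.1.* Let $\Gamma$ and $s_0$ be given by Lemma A1, and write $T=1/(1-\lambda)$. Applying $\Psi^n$ to $0\le x_1\le1$ gives $x_n\le x_{n+1}\le x_n+1$. Also, $y\mapsto\Psi(\lambda y)$ preserves the inequalities $0\le y\le T$. Hence

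$$0\le x_n\le n,\qquad x_n\le x_{n+1}\le x_n+1,\qquad0\le y_\lambda\le T. \tag{5.1}$$

We may assume that $\Gamma$ is compact-continuous. Indeed, identify each state with the function that assigns, to every nonempty finite sequence of outcomes, the payoff at its last stage. These functions lie in a countable product of copies of $[1-M,M]$. In this product, payoffs are coordinates and transitions are shifts, so both are continuous. Replace $S$ by the closure of its image. This set is invariant under the transitions, the values at $s_0$ are unchanged, and $0\le W_1\le1$ persists by continuity.

We now define a game $\Gamma^1$. Its state space is the topological disjoint union of the absorbing states $0^*$ and $1^*$, the *waiting states* $r_p$ with $p\in[0,1]$, and the *playing states* $(p,s)\in[0,1]\times S$.

- At $r_p$ the payoff is $1$, and Player 2 moves to $r_{p/2}$, $r_1$, or $(p,s_0)$.
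- At $(p,s)$, Player 1 may *stall*. The payoff is then $1$. The state becomes $0^*$ with probability $p$ and is otherwise unchanged.
- If Player 1 does not stall, one stage of $\Gamma$ is played at $s$, with its usual payoff, leading to a state $s'$. The new state is $1^*$ with probability $p^2$ and $(p,s')$ otherwise.

The Shapley operator of $\Gamma^1$ therefore satisfies

$$\Psi^1z(r_p)=1+\min\{z(r_{p/2}),\,z(r_1),\,z(p,s_0)\},$$

$$\Psi^1z(p,s)=\max\Big\{1+(1-p)z(p,s)+pz(0^*),\ \ \Psi\big((1-p^2)z(p,\cdot)+p^2z(1^*)\big)(s)\Big\}. \tag{5.2}$$

A superscript $1$ refers to $\Gamma^1$, and unmarked quantities refer to $\Gamma$.

**LEMMA 5.1.** *(a) At every playing state, $W^1_n\to1$ and $V^1_\lambda\to1$.*

*(b) At every waiting state, $W^1_n-W_n(s_0)\to0$ and $V^1_\lambda-V_\lambda(s_0)\to0$.*

*(c) If the play starts at $r_1$ and Player 1 never stalls, then almost surely the payoff equals $1$ from some stage on.*

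*Proof of Lemma 5.1.* (a) We have $W^1_1\le1$, so all the values are at most $1$, as in (5.1). If $p=0$, stalling forever yields $1$ at every stage. If $p>0$ and Player 1 never stalls, then $1^*$ is reached in expected time $p^{-2}$. Hence $G_n\ge n-Mp^{-2}$ for all $n$.

(b) We claim that

$$x_n(s_0)\le x^1_n(r_p),\qquad x_n(s)\le x^1_n(p,s)\le x_n(s)+p^{-1}+p^2n^2, \tag{5.3}$$

$$y_\lambda(s_0)\le y^1_\lambda(r_p),\qquad y_\lambda(s)\le y^1_\lambda(p,s)\le y_\lambda(s)+p^{-1}+p^2T^2, \tag{5.4}$$

where the upper bounds are asserted only for $p>0$.

We prove (5.3) by induction, using (5.1). The lower bounds pass from $n$ to $n+1$ because $1+x_n\ge x_{n+1}$ and $(1-p^2)x_n+p^2n\ge x_n$. For the upper bound put $c_n=p^{-1}+p^2n^2$, and take $z=x_n^1$ in (5.2). Since $pc_n\ge1$, the first term is at most

$$1+(1-p)(x_n(s)+c_n)\le x_n(s)+c_n.$$

The second term is at most $x_{n+1}(s)+c_n+p^2n$. Both are at most $x_{n+1}(s)+c_{n+1}$.

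For (5.4), consider the continuous functions $z$ that satisfy these inequalities in place of $y^1_\lambda$ and have $z(0^*)=0$ and $z(1^*)=T$. They form a nonempty closed set, so it suffices to show that the contraction $z\mapsto\Psi^1(\lambda z)$ preserves it. The lower bounds are preserved because $1+\lambda y_\lambda\ge y_\lambda$ and $(1-p^2)y_\lambda+p^2T\ge y_\lambda$. With $c=p^{-1}+p^2T^2$, the two terms of $\Psi^1(\lambda z)(p,s)$ are at most

$$1+(1-p)(y_\lambda(s)+c)\qquad\text{and}\qquad y_\lambda(s)+\lambda c+p^2T.$$

Both are at most $y_\lambda(s)+c$, since $pc\ge1$ and $(1-\lambda)c\ge p^2T$. This proves the claim.

From any waiting state, Player 2 can reach $(2^{-k},s_0)$ in $k+2$ stages. Thus, for $n\ge k+2$,

$$0\le x^1_n(r_p)-x_n(s_0)\le k+2+2^k+4^{-k}n^2.$$

Choose $2^k$ within a factor of $2$ of $n^{2/3}$. The right side is then $O(n^{2/3})$. In the same way, $0\le y^1_\lambda(r_p)-y_\lambda(s_0)=O(T^{2/3})$. Dividing by $n$ and by $T$ proves (b).

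(c) Either the play stays among the waiting states, where the payoff is $1$, or it enters a playing state with $p>0$. In the latter case it reaches $1^*$ almost surely. ∎

We return to Proposition 5.1. Apply the construction to the dual of $\Gamma$, and let $\Gamma^0$ be the dual of the resulting game. In $\Gamma^0$ it is Player 2 who may stall. Part (b) of the lemma holds at its waiting states $r'_p$, and parts (a) and (c) hold with the players exchanged and $0$ in place of $1$.

Form a game $\hat\Gamma$ from $\Gamma^1$ and $\Gamma^0$, with common states $0^*$ and $1^*$, by adding the states $\omega=(\omega_0,\omega_1,\dots)\in[0,1]^{\mathbb N}$. At $\omega$ the payoff is $\omega_0$, and Player 1 may exit to $r'_1$. If Player 1 declines, Player 2 may exit to $r_1$. If both decline, the next state is $(\omega_1,\omega_2,\dots)$. Since

$$z(r_1')\le\hat\Psi z(\omega)-\omega_0\le\max\{z(r'_1),z(r_1)\},$$

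part (b) of the lemma holds at the states $\omega$ too.

Let $A$ consist of the states $\omega$ and all waiting states. Let $B$ consist of $1^*$ and the playing states of $\Gamma^1$. These disjoint sets are open and closed, and pointwise

$$\hat W_n-W_n(s_0)1_A-1_B\to0,\qquad \hat V_\lambda-V_\lambda(s_0)1_A-1_B\to0. \tag{5.5}$$

All these functions are continuous and uniformly bounded, so (5.5) also holds weakly. Consequently, $\hat W_{n_k}$ converges weakly whenever $n_k\to\infty$ and $W_{n_k}(s_0)$ converges, and similarly for the discounted values. The map $\lambda\mapsto\hat V_\lambda$ is norm continuous on $[0,1)$. Thus (ii) follows from the Eberlein–Šmulian theorem. Every weak limit point has infimum $0$ and supremum $1$, so $\hat\Gamma$ is $M$-normalized.

Suppose that the play starts at $\omega$, and that Player 1 never exits and never stalls. By Lemma 5.1(c), almost surely the payoff at stage $j$ is at least $\omega_j$ for all large $j$. By bounded convergence, against every $\tau$,

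$$\liminf_n\frac1n\Big(G_n-\sum_{j<n}\omega_j\Big)\ge0.$$

In the same way, Player 2 can make the upper limit of this expression nonpositive. Hence (iii) holds at $\omega$, and the long-run average values there are the lower and upper limits of the means of $\omega$. The state $\omega^{l,u}$ therefore has the required profile.

It remains to remove the random transitions. As in Lehrer and Monderer (1994b, Section 4), we record probabilities in the state. Every transition of $\hat\Gamma$ has the form

$$\alpha\delta_{s'}+\gamma\delta_{1^*}+(1-\alpha-\gamma)\delta_{0^*},$$

where, for each outcome, $s',\alpha,\gamma$ are continuous functions of the current state $s$. Take as new states the triples $(s,m,c)$ with $m,c\ge0$ and $m+c\le1$. Let the payoff be $c+m\hat f\in[1-M,M]$, and let the next state be $(s',m\alpha,c+m\gamma)$. This game satisfies (i).

In both games, given the initial state, a strategy amounts to a rule that depends on past actions only. Indeed, in $\hat\Gamma$ the actions determine the state until absorption, and later moves are irrelevant. Along a given sequence of actions from $(s,1,0)$, the two new coordinates are the probabilities of no absorption and of absorption at $1^*$. It follows that

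$$G_n((s,m,c),\sigma,\tau)=nc+m\,\hat G_n(s,\sigma,\tau).$$

So each of the values at $(s,m,c)$ equals $c$ plus $m$ times the corresponding value at $s$. This continuous affine operation preserves weak convergence, relative weak compactness, and the normalization. The state $(\omega^{l,u},1,0)$ has the required profile and satisfies (iii). ∎

## 6. THE PROOF OF LEMMA A1

We say that a simple game with initial state $s_0$ *realizes* $(w,v)$ if its payoffs lie in $[1-M,M]$, $W_n(s_0)\to w$, and $V_\lambda(s_0)\to v$. The following game is a variant of the example of Lehrer and Sorin (1992).

**LEMMA 6.1.** *For every $w\in[0,1]$, some simple game realizes $(w,\beta_M(w))$.*

*Proof.* Only Player 2 moves. Player 2 first pays $1$ per stage, and decides after each stage whether to stop. A stop after $k$ stages is followed by $k^2$ stages, of which the first $\lceil wk^2/M\rceil$ have payoff $M$ and the others have payoff $0$. After that the payoff is $1$ forever. At any stage, Player 2 may instead resign, and pay $1$ at that stage and at all later ones. Thus $W_1$ takes only the values $0$ and $1$, and the game is simple.

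Resigning either makes all payoffs at least $1$, or replaces payoffs that are at most $1$ by $1$. So it may be disregarded. Never stopping yields $1$.

If Player 2 stops after $k$ stages, every partial average is at least $w$. Hence $W_n(s_0)\ge w$. The choice $k=\lceil\sqrt n\,\rceil$ gives $nW_n(s_0)\le k+wk^2+M$. Therefore $W_n(s_0)\to w$.

For $0<\lambda<1$, the discounted payoff from stopping after $k$ stages is $1-\lambda^k+\lambda^kQ$, where

$$Q=M\big(1-\lambda^{\lceil wk^2/M\rceil}\big)+\lambda^{k^2},\qquad0\le Q-F(w,-k^2\log\lambda)\le M(1-\lambda).$$

Since $\beta_M(w)\le1$, this gives $V_\lambda(s_0)\ge\beta_M(w)$. For fixed $t>0$, the choice $k=\lceil\sqrt{t/(1-\lambda)}\,\rceil$ gives $\lambda^k\to1$ and $Q\to F(w,t)$. Therefore $V_\lambda(s_0)\to\beta_M(w)$. ∎

*Proof of Lemma A1.* Given simple games $\Gamma$ and $\Gamma'$, let $\Gamma\vee\Gamma'$ begin with a stage of payoff $0$, in which Player 1 chooses one of the two. Define $\Gamma\wedge\Gamma'$ in the same way with Player 2 choosing. These games are simple. By (5.1), their values at the initial state are, up to $o(1)$, the maximum and the minimum of the two original values.

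Let $w\le v\le\beta_M(w)$. Combining the game of Lemma 6.1 with the game of constant payoff $v$ by $\wedge$ realizes $(w,v)$. Duality covers the case $1-\beta_M(1-w)\le v\le w$. So there are games $\Gamma^-$ and $\Gamma^+$ that realize $(w^-,v^-)$ and $(w^+,v^+)$.

Let $\Omega$ be the game without choices whose payoff sequence is $\omega^{0,1}$. Both its families of values have lower limit $0$ and upper limit $1$. Hence $\Gamma^-\vee(\Gamma^+\wedge\Omega)$ has the required limits. ∎

This completes the proof of Theorem A.

## 7. THE ONE-PLAYER CASE

With one player, $\Psi$ is convex. We combine Mazur's theorem, as used by Lehrer and Monderer (1994b), with a comparison of means in the spirit of Lehrer and Sorin (1992).

*Proof of Theorem E.* Let $U$ be the weak limit of the convergent family. For all $s$ and $i$,

$$x_{n+1}(s)\ge f(s,i)+\int x_n\,dq(s,i),\qquad y_\lambda(s)\ge f(s,i)+\lambda\int y_\lambda\,dq(s,i).$$

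Normalizing and passing to the limit gives $U(s)\ge\int U\,dq(s,i)$. So the expectation of $U$ does not increase during the play.

Put $z_\lambda=\lambda y_\lambda$ and $z_n=(x_0+\dots+x_{n-1})/n$. Then $\Psi z_\lambda=z_\lambda+V_\lambda$ and, by convexity, $\Psi z_n\le z_n+W_n$. Let $\varepsilon>0$. By Mazur's theorem, some convex combination of members of the convergent family is within $\varepsilon$ of $U$ in norm. The same combination $z$ of the $z_\lambda$, or of the $z_n$, satisfies

$$\Psi z\le z+U+\varepsilon.$$

Set $D_j=jU(s)-G_j(s,\sigma)$, so that $D_0=0$. Summing the last inequality along the play gives, for all $s$ and $\sigma$,

$$D_k\ge D_j-\varepsilon(k-j)-2\|z\|\qquad\text{for }0\le j\le k. \tag{7.1}$$

Moreover,

$$U-W_n=\inf_\sigma\frac{D_n}{n},\qquad U-V_\lambda=\inf_\sigma\,(1-\lambda)^2\sum_{j\ge1}\lambda^{j-1}D_j.$$

By (7.1) and $|D_{j+1}-D_j|\le2\|f\|$, for all $j$ and $n$,

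$$D_n1_{\{j\ge n\}}-\varepsilon j-2\|z\|\ \le\ D_j\ \le\ D_n+\varepsilon n+2\|z\|+2\|f\|(j-n)^+.$$

Use the left inequality with $\lambda=1-1/n$, and the right one with $n=\lceil t/(1-\lambda)\rceil$ for fixed $t>0$. Use also $D_k\ge-\varepsilon k-2\|z\|$. Since $\varepsilon$ is arbitrary, we obtain

$$-o(1)\le U-W_n\le e\,(U-V_{1-1/n})+o(1), \tag{7.2}$$

$$-o(1)\le U-V_\lambda\le t\,\big(U-W_{\lceil t/(1-\lambda)\rceil}\big)+2\|f\|e^{-t}+o(1), \tag{7.3}$$

where the error terms are uniform in the state.

Let $\phi$ be a positive functional on $B(S)$. If $V_\lambda\to U$ weakly, then (7.2) gives $\phi(U-W_n)\to0$. If $W_n\to U$ weakly, then (7.3), with $t$ arbitrarily large, gives $\phi(U-V_\lambda)\to0$. Every continuous functional on $B(S)$ is a difference of two positive ones, and the theorem follows. ∎

## 8. AN EXTENSION TO NONEXPANSIVE MAPPINGS

Kohlberg and Neyman (1981) showed that $W_n$ converges weakly for all nonexpansive mappings exactly when the space is reflexive and strictly convex. Here we assume that both weak limits exist, and ask how far apart they can be. The proof of Lemma 2.1 shows that $(V+W)/2$ has norm $\rho$, so $V=W$ if the norm is strictly convex. The change of norm in Theorem F(b) is therefore unavoidable in general. That statement applies, for instance, to $\ell_2$.

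*Proof of Theorem F(a).* We use a standard recursion of the kind found in Crandall and Liggett (1971):

$$\|y_\lambda-x_{j+1}\|\le\|\lambda y_\lambda-x_j\|\le\lambda\|y_\lambda-x_j\|+(1-\lambda)\|x_j\|.$$

With $\lambda=1-1/n$, iteration gives

$$\|V_\lambda-W_n\|\le\lambda^n\|V_\lambda\|+\frac1{n^2}\sum_{j<n}\lambda^{n-1-j}\|x_j\|.$$

By Lemma 2.1, the right side tends to $\rho\big(e^{-1}+\int_0^1re^{r-1}dr\big)=2\rho/e$, and $\rho=\|W\|$. The assertion follows because the norm is weakly lower semicontinuous. ∎

For part (b), we prescribe the points $x_n$, as is done in the examples of Kohlberg and Neyman, and we also prescribe the points $y_\lambda$. The two families will follow different rays in a finite-dimensional subspace, apart from corrections that vanish weakly after normalization.

*Proof of Theorem F(b).* Fix an integer $L\ge2$. Define $a,b\in\mathbb R^{L+1}$ by $a_0=b_0=-1$ and

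$$1+a_j=2\Big(1-\frac1L\Big)^{L-j},\qquad1+b_j=(1+a_j)\Big(1+\frac{L-j}{L+1}\Big)\qquad(1\le j\le L).$$

Then $a_L=b_L=1$. For $0<j<L$ we have $-1<a_j<b_j<1$ and

$$\frac{b_j-a_j}{1+a_j}=\frac{L-j}{L+1},\qquad\frac{b_{j+1}-b_j}{a_{j+1}-a_j}=\frac{L-j+1}{L+1}. \tag{8.1}$$

As $L\to\infty$, $b_1-a_1\to2/e$. Choose $L$ so that $b_1-a_1>c$.

Let $T,m\ge1$. Since $a_jm-b_jT\le a_j(m-T)\le|m-T|$,

$$\|Tb-ma\|_\infty=\max_{0\le j\le L}(b_jT-a_jm). \tag{8.2}$$

Suppose that the maximum is attained at an index $0<j<L$, and put $d=(b_j-a_j)T$. Comparing this index with $j+1$, using (8.1), and then with $0$, we get

$$(1+1/L)\,d\le(1+a_j)m\le(1+b_j)T. \tag{8.3}$$

In particular, $T,m\le Kd$ for a constant $K\ge1$ that depends only on $L$. Set $T_0=4LK$, and fix $\varepsilon>0$ with

$$(1+\varepsilon)^2\le1+\frac1{2L},\qquad\frac1\varepsilon\ge2K+1.$$

We next define the corrections. For $k\ge0$ let $c_k=(1+\varepsilon)^k$ and

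$$\psi_k(t)=\max\big\{0,\ \min\{t-\varepsilon c_k,\ c_k/\varepsilon-t\}\big\}.$$

For $0<j<L$ and $u\in\mathbb R^{L+1}$ let

$$g_{jk}(u)=\max\big\{-\psi_k(u_L),\ \min\{u_j-c_k,\ \psi_k(u_L)\}\big\}.$$

Each $g_{jk}$ is 1-Lipschitz for $\|\cdot\|_\infty$, satisfies $|g_{jk}(u)|\le|u_L|$, and vanishes unless $\varepsilon u_L<c_k<u_L/\varepsilon$.

Since $X$ lacks the Schur property, it contains a weakly null sequence of unit vectors. By Bessaga and Pełczyński (1958), such a sequence has a basic subsequence. Relabel its members as $e_j$ $(0\le j\le L)$ and $e_{jk}$ $(0<j<L,\ k\ge0)$. The coefficient functionals are uniformly bounded, and we extend them to $X$ with the same norms. Define

$$E(u)=\sum_ju_je_j+\sum_{j,k}g_{jk}(u)e_{jk}.$$

The number of nonzero terms is bounded by some $N$ independent of $u$. Put

$$|x|=\max\Big\{\frac{\|x\|}{2N},\ \max_j|e_j^*(x)|,\ \sup_{j,k}|e_{jk}^*(x)|\Big\}.$$

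This is an equivalent norm. On a combination of at most $2N$ of the chosen vectors, it equals the largest absolute value of a coefficient. Hence $|E(u)-E(u')|=\|u-u'\|_\infty$. Also $E(0)=0$.

For integers $m\ge1$ and real $T\ge T_0$, prescribe

$$H\big(E((m-1)a)\big)=ma,\qquad H\big((1-1/T)E(Tb)\big)=Tb.$$

We claim that $H$ is well defined and nonexpansive from $|\cdot|$ to $\|\cdot\|_\infty$. For two points of the same kind, this is seen from the coordinate $e_L^*$. It remains to prove

$$\|Tb-ma\|_\infty\le\big|(1-1/T)E(Tb)-E((m-1)a)\big|. \tag{8.4}$$

If the maximum in (8.2) is attained at $0$ or $L$, the left side is $|T-m|$, and $e_L^*$ again suffices. Otherwise let $j$ and $d$ be as in (8.3). Then $d\ge T_0/K=4L$. Choose $k$ with $d\le c_k\le(1+\varepsilon)d$, and let $u$ be either $Tb$ or $(m-1)a$. By (8.3),

$$u_L+u_j\ge\Big(1+\frac1L\Big)d-2\ge\Big(1+\frac1{2L}\Big)d\ge(1+\varepsilon)c_k.$$

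Together with $u_j\le u_L$, this gives $|u_j-c_k|\le u_L-\varepsilon c_k$. Moreover,

$$|u_j-c_k|+u_L\le2u_L+c_k\le(2K+1)c_k\le c_k/\varepsilon.$$

Hence $|u_j-c_k|\le\psi_k(u_L)$, and so $g_{jk}(u)=u_j-c_k$. Applying $e^*_{jk}$ to the vector on the right side of (8.4) now yields

$$\Big(1-\frac1T\Big)(b_jT-c_k)-\big(a_j(m-1)-c_k\big)=b_jT-a_jm+\frac{c_k-d}{T}\ \ge\ b_jT-a_jm.$$

This proves (8.4).

Every real-valued 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space (McShane, 1934). Extend each coordinate of $H$ to $X$, and put $\Psi=E\circ H$. This mapping is nonexpansive. By induction $x_n=E(na)$, and by uniqueness of the fixed point $y_\lambda=E(Tb)$ whenever $T=1/(1-\lambda)\ge T_0$.

The vector $W_n-\sum_ja_je_j$ is a combination of at most $N$ vectors $e_{jk}$, all with $c_k>\varepsilon n$, and its coefficients lie in $[-1,1]$. It therefore tends weakly to $0$. Thus $W_n\to W=\sum_ja_je_j$ weakly. In the same way, $V_\lambda\to V=\sum_jb_je_j$ weakly. Finally, $|W|=1$ and $|V-W|\ge b_1-a_1>c$. ∎

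## REFERENCES

BESSAGA, C., AND PEŁCZYŃSKI, A. (1958). "On Bases and Unconditional Convergence of Series in Banach Spaces," *Studia Math.* **17**, 151–164.

BORKAR, V. S., GAITSGORY, V., AND SHVARTSMAN, I. (2019). "LP Formulations of Discrete Time Long-Run Average Optimal Control Problems: The Non-Ergodic Case," *SIAM J. Control Optim.* **57**, 1783–1817.

CRANDALL, M. G., AND LIGGETT, T. M. (1971). "Generation of Semi-Groups of Nonlinear Transformations on General Banach Spaces," *Amer. J. Math.* **93**, 265–298.

DUNFORD, N., AND SCHWARTZ, J. T. (1988). *Linear Operators*, Part I. New York: Wiley.

GAUBERT, S., AND VIGERAL, G. (2012). "A Maximin Characterisation of the Escape Rate of Non-Expansive Mappings in Metrically Convex Spaces," *Math. Proc. Cambridge Philos. Soc.* **152**, 341–363.

KHLOPIN, D. (2018). "Tauberian Theorem for Value Functions," *Dyn. Games Appl.* **8**, 401–422.

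KOHLBERG, E., AND NEYMAN, A. (1981). "Asymptotic Behavior of Nonexpansive Mappings in Normed Linear Spaces," *Israel J. Math.* **38**, 269–275.

LEHRER, E., AND MONDERER, D. (1994a). "Discounting versus Averaging in Dynamic Programming," *Games Econ. Behav.* **6**, 97–113.

LEHRER, E., AND MONDERER, D. (1994b). "Low Discounting and the Upper Long-Run Average Value in Dynamic Programming," *Games Econ. Behav.* **6**, 262–282.

LEHRER, E., AND SORIN, S. (1992). "A Uniform Tauberian Theorem in Dynamic Programming," *Math. Oper. Res.* **17**, 303–307.

MCSHANE, E. J. (1934). "Extension of Range of Functions," *Bull. Amer. Math. Soc.* **40**, 837–842.

MONDERER, D., AND SORIN, S. (1993). "Asymptotic Properties in Dynamic Programming," *Int. J. Game Theory* **22**, 1–11.

OLIU-BARTON, M., AND VIGERAL, G. (2013). "A Uniform Tauberian Theorem in Optimal Control," *Ann. Int. Soc. Dynamic Games* **12**, 199–215.

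SHVARTSMAN, I. (2020). "Lack of Equality between Abel and Cesàro Limits in Discrete Optimal Control and the Implied Duality Gap," arXiv:2010.14676.

ZILIOTTO, B. (2016). "A Tauberian Theorem for Nonexpansive Operators and Applications to Zero-Sum Stochastic Games," *Math. Oper. Res.* **41**, 1522–1534.
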